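\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bTh}{\boldsymbol\Theta}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf A Short Proof of the Feedback Representation\\
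for Mean-Field Linear-Quadratic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-contained proof is given of Yong's theorem on finite-horizon linear-quadratic control of mean-field stochastic differential equations. The assumptions are the original ones: the coefficients are deterministic and bounded, the state weights are nonnegative, and the control weights are uniformly positive, both for the mean and for the deviation from the mean. One linear identity, valid along every control, yields the global solvability of the two Riccati equations, the optimal feedback and value, and the unique solvability of the optimality system. No existence theorem for Riccati equations or for backward stochastic differential equations is used.
\end{abstract}

\noindent{\bf Keywords.} Mean-field control, linear-quadratic problem, Riccati equation, forward-backward system.

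\medskip
\noindent{\bf AMS Mathematics subject classification.} 49N10, 49N35, 93E20.

\section{Introduction.}

Fix $T>0$ and a complete probability space carrying a one-dimensional standard Brownian motion $W$, with augmented natural filtration $\F=\{\mathcal F_t\}_{t\ge0}$. We study the controlled mean-field stochastic differential equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big(AX+Bu+\h A\,\E X+\h B\,\E u\big)ds
+\big(A_1X+B_1u+\h A_1\E X+\h B_1\E u\big)dW,\quad s\in[0,T],\\
X(0)&=x.
\end{aligned}\right.
\end{equation}
The coefficients are deterministic matrix functions of the time $s$, which is usually suppressed. The state $X$ takes values in $\R^n$. The control $u$ belongs to the space $\cU[0,T]$ of square integrable, progressively measurable $\R^m$-valued processes. Its cost is
\begin{equation}\label{cost}
\begin{aligned}
J(x;u)=\E\Big\{&\int_0^T\big[\langle QX,X\rangle+\langle\h Q\,\E X,\E X\rangle
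+\langle Ru,u\rangle+\langle\h R\,\E u,\E u\rangle\big]ds\\
&+\langle GX(T),X(T)\rangle+\langle\h G\,\E X(T),\E X(T)\rangle\Big\}.
\end{aligned}
\end{equation}

\noindent{\bf Problem (MF).} Given $x\in\R^n$, minimize $J(x;u)$ over $u\in\cU[0,T]$.

\medskip
Yong \cite{Y1} solved this problem for bounded coefficients, with $Q$, $Q+\h Q$, $G$, $G+\h G$ nonnegative and $R$, $R+\h R$ uniformly positive definite. His result has three parts. Two Riccati equations are uniquely solvable. The unique optimal control is a linear feedback of $X$ and $\E X$. The optimality system, a mean-field forward-backward stochastic differential equation (MF-FBSDE), has a unique solution, which is given explicitly. The proof combines minimization in Hilbert space, the existence theory for mean-field backward equations \cite{BLP}, a decoupling calculation, and two applications of the classical theorem on stochastic Riccati equations. That theorem is itself proved by quasi-linearization and monotone convergence; see Wonham \cite{W} and Yong--Zhou \cite[Chapter 6]{YZ}.

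Later treatments shorten the control part by splitting $X$ into $X-\E X$ and $\E X$ and completing squares; see Yong \cite{Y2}, Sun \cite{S}, Li--Sun--Yong \cite{LSY}, and especially the elementary verification argument of Basei--Pham \cite{BP}. In this approach the Riccati equations remain a separate problem, handled through the theory without mean-field terms. Wei--Yong--Yu \cite{WYY} regard the mean-field coefficients as operators on random variables. Recently, Wei--Yong \cite{WY} developed a general theory of operator Riccati equations, solved by policy iteration under a structural condition, which recovers the two matrix equations. The operators denoted by $\bP$ and $\bP^\circ$ below appear there.

The purpose of this paper is to obtain all three parts of Yong's theorem from one short calculation. We substitute the proposed adjoint processes into the optimality system along an \emph{arbitrary} control, and find that both errors are multiples of the deviation $v$ of that control from the feedback law. Pairing this identity with the state gives the cost. Subtracting it from a solution of the optimality system gives uniqueness. Since it requires only a local solution of the Riccati equations, it also proves their global solvability: a deterministic initial state bounds one of the two matrices, and a centered initial state bounds the other.

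The individual devices are not new. The splitting and the operator viewpoint come from the papers just cited. Continuing a local Riccati solution by bounding the cost is the classical argument in deterministic control, going back to Kalman \cite{K}. The same bound for the stochastic equation is derived in \cite[Proposition 2.3]{Y2}, after existence has been quoted. Subtracting the decoupling expression is the usual Riccati transformation for linear forward-backward equations; see Ma--Yong \cite{MY}. Our contribution is to combine them so that no separate Riccati theory, variational argument, or backward existence theory is needed. We use only It\^o calculus, the contraction principle, and Gronwall's inequality.

Section 2 fixes the notation and proves two elementary lemmas. Section 3 contains the identity. The theorem is stated and proved in Section 4.

\section{Preliminaries.}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. For square integrable random vectors, put $(\xi,\eta)=\E\langle\xi,\eta\rangle$ and $\|\xi\|^2=(\xi,\xi)$. Let $\cX_t=L^2_{\mathcal F_t}(\Omega;\R^n)$. Let $L^2_\F(t,T;\R^k)$ be the space of square integrable progressively measurable processes on $[t,T]$, and $\cU[t,T]=L^2_\F(t,T;\R^m)$. Let $\h\cX[t,T]$ be the space of continuous adapted $\R^n$-valued processes with $\E\sup_{s\in[t,T]}|X(s)|^2<\infty$.

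The following assumptions are in force throughout. They are (H1) and (H2)$''$ of \cite{Y1}.

\medskip
\noindent{\bf(H1)} The functions $A,\h A,A_1,\h A_1:[0,T]\to\R^{n\times n}$ and $B,\h B,B_1,\h B_1:[0,T]\to\R^{n\times m}$ are bounded and measurable.

\medskip
\noindent{\bf(H2)} The symmetric matrix functions $Q,\h Q$ (of order $n$) and $R,\h R$ (of order $m$) are bounded and measurable, $G,\h G$ are symmetric, and for some $\delta>0$,
\[
Q,\ Q+\h Q\ge0,\qquad R,\ R+\h R\ge\delta I,\qquad G,\ G+\h G\ge0 .
\]

By a \emph{pair} we mean a deterministic block diagonal matrix $\bM=\diag(M,\wt M)$ whose two blocks have the same size. Pairs are added, multiplied, transposed, inverted and ordered as matrices. We let a pair act on a random vector by
\begin{equation}\label{action}
\bM\xi=M(\xi-\E\xi)+\wt M\,\E\xi ,
\end{equation}
and on a process at each time separately. We also set $\bM^\circ=\diag(M,M)$, so that $\bM^\circ\xi=M\xi$.

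\begin{lemma}\label{pairs}
{\rm(i)} For pairs and random vectors of matching sizes,
\[
\bM(\bN\xi)=(\bM\bN)\xi,\qquad(\bM\xi,\eta)=(\xi,\bM^\top\eta),\qquad\|\bM\xi\|\le|\bM|\,\|\xi\|,
\]
and $\bM\ge cI$ implies $(\bM\xi,\xi)\ge c\|\xi\|^2$.

{\rm(ii)} If $\bM(\cdot)$ is Lipschitz, $X\in\h\cX[t,T]$, and $dX=b\,ds+\sigma\,dW$ with $b,\sigma\in L^2_\F(t,T;\R^n)$, then
\begin{equation}\label{product}
d(\bM X)=(\bM'X+\bM b)\,ds+\bM^\circ\sigma\,dW .
\end{equation}
\end{lemma}

\begin{proof}
The two terms in \eqref{action} are the centered part and the mean of $\bM\xi$, and centered vectors are orthogonal to constants. This gives (i). For (ii), differentiate $\bM X=MX+(\wt M-M)\E X$, using $d\E X=\E b\,ds$.
\end{proof}

Let $X$ be as in (ii), and let $Y$ be another such process, with $dY=f\,ds+Z\,dW$. It\^o's formula gives
\begin{equation}\label{ito}
(X(T),Y(T))-(X(t),Y(t))=\int_t^T\big[(b,Y)+(X,f)+(\sigma,Z)\big]ds .
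\end{equation}
The stochastic integrals have mean zero, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities.

\begin{lemma}\label{linear}
{\rm(i)} Let $\bM(\cdot),\bN(\cdot)$ be bounded measurable pairs with $n\times n$ blocks, let $\xi\in\cX_t$, and let $f,g\in L^2_\F(t,T;\R^n)$. Then
\[
dX=(\bM X+f)\,ds+(\bN X+g)\,dW,\qquad X(t)=\xi,
\]
has a unique solution in $\h\cX[t,T]$. If $f=g=0$, then $\|X(s)\|^2\le C\|\xi\|^2$, where $C$ depends only on $T$ and the bounds of $\bM,\bN$.

{\rm(ii)} Let $\eta\in\h\cX[0,T]$ satisfy $d\eta=f\,ds+\zeta\,dW$ and $\eta(T)=0$, with $f,\zeta\in L^2_\F(0,T;\R^n)$. If $\|f\|\le c(\|\eta\|+\|\zeta\|)$ a.e.\ for a constant $c$, then $\eta=0$ and $\zeta=0$.
\end{lemma}

\begin{proof}
(i) Let $\Phi X$ be the right-hand side of the equation in integral form. By Doob's inequality, $\Phi$ maps $\h\cX[t,T]$ into itself and
\[
\E\sup_{r\in[t,s]}|\Phi X(r)-\Phi X^*(r)|^2\le C\int_t^s\|X(r)-X^*(r)\|^2dr .
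\]
Hence a power of $\Phi$ is a contraction. If $f=g=0$, then $\|X(s)\|^2\le3\|\xi\|^2+C\int_t^s\|X\|^2dr$, and Gronwall's inequality gives the bound.

(ii) By \eqref{ito},
\[
\|\eta(t)\|^2+\int_t^T\|\zeta\|^2ds=-2\int_t^T(\eta,f)\,ds
\le\int_t^T\Big[(2c+2c^2)\|\eta\|^2+\tfrac12\|\zeta\|^2\Big]ds .
\]
Gronwall's inequality gives $\eta=0$, and then $\zeta=0$.
\end{proof}

\section{Optimality Conditions.}

For $M=A,B,A_1,B_1,Q,R,G$, set $\wt M=M+\h M$ and $\bM=\diag(M,\wt M)$. Then $\bM\xi=M\xi+\h M\E\xi$, and (H2) says that $\bQ\ge0$, $\bR\ge\delta I$ and $\bG\ge0$. Starting at time $t\in[0,T)$ from $\xi\in\cX_t$, the state equation and the cost are
\begin{gather}
dX=(\bA X+\bB u)\,ds+(\bA_1X+\bB_1u)\,dW,\qquad X(t)=\xi,\label{state2}\\
J(t,\xi;u)=\int_t^T\big[(\bQ X,X)+(\bR u,u)\big]ds+(\bG X(T),X(T)).\label{cost2}
\end{gather}
For $(t,\xi)=(0,x)$ these are \eqref{state} and \eqref{cost}. By Lemma \ref{linear}(i), the state is well defined for each $u\in\cU[t,T]$. By the two lemmas, there is a constant $C_0\ge|\bG|$ such that, for all $t,\xi,u$,
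\begin{equation}\label{bounds}
J(t,\xi;u)\ge0,\qquad J(t,\xi;0)\le C_0\|\xi\|^2 .
\end{equation}

Since $\bM^\top\xi=M^\top\xi+\h M^\top\E\xi$, the optimality system of \cite{Y1} reads
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
&dX=(\bA X+\bB u)\,ds+(\bA_1X+\bB_1u)\,dW,&&X(0)=x,\\
&dY=-(\bA^\top Y+\bA_1^\top Z+\bQ X)\,ds+Z\,dW,&&Y(T)=\bG X(T),\\
&\bR u+\bB^\top Y+\bB_1^\top Z=0 .
\end{aligned}\right.
\end{equation}
An \emph{adapted solution} is a quadruple $(X,u,Y,Z)$ satisfying \eqref{FBSDE}, with $X,Y\in\h\cX[0,T]$, $u\in\cU[0,T]$ and $Z\in L^2_\F(0,T;\R^n)$.

For a symmetric pair $\bP=\diag(P,\Pi)$, define
\[
\bK=\bR+\bB_1^\top\bP^\circ\bB_1,\qquad
\bL=\bB^\top\bP+\bB_1^\top\bP^\circ\bA_1,\qquad
\bTh=-\bK^{-1}\bL ,
\]
and consider the ordinary differential equation
\begin{equation}\label{Riccati}
\bP'+\bP\bA+\bA^\top\bP+\bA_1^\top\bP^\circ\bA_1+\bQ=\bL^\top\bK^{-1}\bL,\qquad\bP(T)=\bG .
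\end{equation}
A solution is an absolutely continuous symmetric pair for which $\bK$ is invertible and the equation holds almost everywhere. The following result requires a solution only on $[t,T]$, and does not require it to be nonnegative.

\begin{proposition}\label{key}
Let {\rm(H1)--(H2)} hold, and let $\bP$ solve \eqref{Riccati} on $[t,T]$ with $\bK\ge\frac\delta2I$. Fix $\xi\in\cX_t$. For $u\in\cU[t,T]$ with state $X$, put
\[
v=u-\bTh X,\qquad Y^u=\bP X,\qquad Z^u=\bP^\circ(\bA_1X+\bB_1u).
\]
Then
\begin{equation}\label{identity}
\left\{\begin{aligned}
&dY^u=-(\bA^\top Y^u+\bA_1^\top Z^u+\bQ X-\bL^\top v)\,ds+Z^u\,dW,\qquad Y^u(T)=\bG X(T),\\
&\bR u+\bB^\top Y^u+\bB_1^\top Z^u=\bK v ,
\end{aligned}\right.
\end{equation}
and consequently
\begin{equation}\label{square}
J(t,\xi;u)=(\bP(t)\xi,\xi)+\int_t^T(\bK v,v)\,ds .
\end{equation}
Exactly one control $\bar u\in\cU[t,T]$ has $v=0$.
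\end{proposition}

\begin{proof}
The pairs $\bP,\bK,\bK^{-1},\bL,\bTh$ are bounded, hence so is $\bP'$. The left side of the second line of \eqref{identity} is $\bK u+\bL X=\bK v$. By \eqref{product}, the diffusion coefficient of $Y^u$ is $Z^u$, and its drift is $\bP'X+\bP(\bA X+\bB u)$. Adding $\bA^\top Y^u+\bA_1^\top Z^u+\bQ X$ to this drift gives
\[
(\bP'+\bP\bA+\bA^\top\bP+\bA_1^\top\bP^\circ\bA_1+\bQ)X+\bL^\top u
=\bL^\top(\bK^{-1}\bL X+u)=\bL^\top v .
\]
This proves \eqref{identity}.

Now apply \eqref{ito} to $X$ and $Y^u$. The terms containing $\bA$ and $\bA_1$ cancel, leaving
\begin{align*}
(\bG X(T),X(T))-(\bP(t)\xi,\xi)
&=\int_t^T\big[(u,\bB^\top Y^u+\bB_1^\top Z^u)-(\bQ X,X)+(\bL X,v)\big]ds\\
&=\int_t^T\big[(\bK u+\bL X,v)-(\bR u,u)-(\bQ X,X)\big]ds .
\end{align*}
As $\bK u+\bL X=\bK v$, this is \eqref{square}.

Finally, $v=0$ holds precisely when $u=\bTh\bar X$, where $\bar X$ solves
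\begin{equation}\label{closed}
d\bar X=(\bA+\bB\bTh)\bar X\,ds+(\bA_1+\bB_1\bTh)\bar X\,dW,\qquad\bar X(t)=\xi .
\end{equation}
By Lemma \ref{linear}(i), this equation has exactly one solution in $\h\cX[t,T]$.
\end{proof}

\section{Riccati Equations and Decoupling of the MF-FBSDE.}

To state the theorem in ordinary matrix notation, write $\bK=\diag(K_0,K_1)$, $\bL=\diag(L_0,L_1)$ and $\bTh=\diag(\Theta_0,\Theta_1)$. Thus $\Theta_i=-K_i^{-1}L_i$, and
\begin{align*}
K_0&=R+B_1^\top PB_1,& L_0&=B^\top P+B_1^\top PA_1,\\
K_1&=\wt R+\wt B_1^\top P\wt B_1,& L_1&=\wt B^\top\Pi+\wt B_1^\top P\wt A_1 .
\end{align*}
The two blocks of \eqref{Riccati} are the Riccati equations of \cite{Y1}:
\begin{align}
P'+PA+A^\top P+A_1^\top PA_1+Q-L_0^\top K_0^{-1}L_0&=0,& P(T)&=G,\label{RP}\\
\Pi'+\Pi\wt A+\wt A^\top\Pi+\wt A_1^\top P\wt A_1+\wt Q-L_1^\top K_1^{-1}L_1&=0,&\Pi(T)&=\wt G .\label{RPi}
\end{align}
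The next statement comprises Corollary 3.3 and Theorems 4.1 and 4.2 of the arXiv version of \cite{Y1}.

\begin{theorem}[Yong]\label{main}
Let {\rm(H1)--(H2)} hold.

{\rm(i)} Equations \eqref{RP} and \eqref{RPi} have unique solutions on $[0,T]$. They satisfy $P,\Pi\ge0$, and hence $K_0,K_1\ge\delta I$.

{\rm(ii)} For each $x\in\R^n$, Problem {\rm(MF)} has the unique optimal control
\begin{equation}\label{feedback}
\bar u=\Theta_0(\bar X-\E\bar X)+\Theta_1\E\bar X ,
\end{equation}
where $\bar X$ is the unique solution of the closed-loop system
\begin{equation}\label{closed2}
\left\{\begin{aligned}
d\bar X={}&\big[(A+B\Theta_0)(\bar X-\E\bar X)+(\wt A+\wt B\Theta_1)\E\bar X\big]ds\\
&+\big[(A_1+B_1\Theta_0)(\bar X-\E\bar X)+(\wt A_1+\wt B_1\Theta_1)\E\bar X\big]dW,\\
\bar X(0)={}&x .
\end{aligned}\right.
\end{equation}
The optimal cost is $\langle\Pi(0)x,x\rangle$.

{\rm(iii)} For each $x\in\R^n$, the MF-FBSDE \eqref{FBSDE} has a unique adapted solution. It is $(\bar X,\bar u,\bar Y,\bar Z)$, where
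\begin{equation}\label{YZ}
\begin{aligned}
\bar Y&=P(\bar X-\E\bar X)+\Pi\,\E\bar X,\\
\bar Z&=P(A_1+B_1\Theta_0)(\bar X-\E\bar X)+P(\wt A_1+\wt B_1\Theta_1)\E\bar X .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
(i) Let $\cC$ be the set of symmetric pairs with $0\le\bP\le C_0I$, where $C_0$ is the constant in \eqref{bounds}. Choose $\varepsilon>0$ with $\varepsilon\sup_s|\bB_1(s)|^2\le\delta/2$. On the $\varepsilon$-neighborhood of $\cC$ we have $\bP^\circ\ge-\varepsilon I$, and so $\bK\ge\frac\delta2I$. There, \eqref{Riccati} has the form $\bP'=F(s,\bP)$, where $F$ is symmetric, measurable in $s$, and bounded and Lipschitz in $\bP$, uniformly in $s$.

Fix $h>0$ with $h\sup|F|<\varepsilon$. A solution that lies in $\cC$ at a time $\tau\in(0,T]$ cannot leave the neighborhood on $[\tau_*,\tau]$, where $\tau_*=\max\{\tau-h,0\}$. By the Picard--Lindel\"of theorem, each value in $\cC$ at time $\tau$ therefore determines exactly one solution on $[\tau_*,\tau]$.

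Suppose that a solution with values in $\cC$ has been constructed on $[\tau,T]$. This is so for $\tau=T$, since $\bG\in\cC$. Extend it to $[\tau_*,T]$, and let $t\in(\tau_*,\tau)$. Proposition \ref{key} applies on $[t,T]$. Use \eqref{square} first with $u=\bar u$ and then with $u=0$. Together with \eqref{bounds}, this gives
\[
0\le J(t,\xi;\bar u)=(\bP(t)\xi,\xi)\le J(t,\xi;0)\le C_0\|\xi\|^2,\qquad\xi\in\cX_t .
\]
For $y\in\R^n$, the choices $\xi=y$ and $\xi=yW(t)/\sqrt t$ yield, respectively,
\[
0\le\langle\Pi(t)y,y\rangle\le C_0|y|^2,\qquad0\le\langle P(t)y,y\rangle\le C_0|y|^2 .
\]
Thus $\bP(t)\in\cC$, and $\bP(\tau_*)\in\cC$ by continuity. After finitely many steps we reach time $0$. The extension is unique at each step. As the first block of $F$ involves only $P$, the same uniqueness argument applies to \eqref{RP} alone.

\medskip
(ii) For $(t,\xi)=(0,x)$, formula \eqref{square} becomes
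\[
J(x;u)=\langle\Pi(0)x,x\rangle+\int_0^T(\bK v,v)\,ds .
\]
Since $\bK\ge\delta I$, the minimum is $\langle\Pi(0)x,x\rangle$, and it is attained exactly when $v=0$. This means that $u=\bTh\bar X$ with $\bar X$ solving \eqref{closed}. Written out, these relations are \eqref{feedback} and \eqref{closed2}.

\medskip
(iii) For $u=\bar u$ we have $v=0$, so \eqref{identity} says that $(\bar X,\bar u,Y^{\bar u},Z^{\bar u})$ solves \eqref{FBSDE}. The processes $Y^{\bar u},Z^{\bar u}$ are those in \eqref{YZ}.

Conversely, let $(X,u,Y,Z)$ be any adapted solution, and set $\eta=Y-Y^u$ and $\zeta=Z-Z^u$. Subtracting \eqref{identity} from \eqref{FBSDE} gives
\begin{gather*}
d\eta=-(\bA^\top\eta+\bA_1^\top\zeta+\bL^\top v)\,ds+\zeta\,dW,\qquad\eta(T)=0,\\
v=-\bK^{-1}(\bB^\top\eta+\bB_1^\top\zeta).
\end{gather*}
By the second line, the drift of $\eta$ has norm at most $c(\|\eta\|+\|\zeta\|)$ for a constant $c$. Lemma \ref{linear}(ii) gives $\eta=\zeta=0$, and then $v=0$. Hence $u=\bar u$, $X=\bar X$, $Y=\bar Y$ and $Z=\bar Z$.
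\end{proof}

We close with three remarks.

First, the proof of Theorem 4.1 in the arXiv version of \cite{Y1} describes $P$ and $\Pi$ as positive definite. This is not part of the statement of that theorem, and under (H2) only nonnegativity holds in general: if $Q,\h Q,G,\h G$ vanish, then $P=\Pi=0$.

Second, martingale representation was never used. Theorem \ref{main} therefore remains true, under (H1)--(H2), for any filtration satisfying the usual conditions with respect to which $W$ is a Brownian motion.

Third, the signs in (H2) are used both in \eqref{bounds} and in the choice of the neighborhood of $\cC$. We make no claim about problems that violate (H2); for uniformly convex problems with indefinite weights, see \cite{S}.

\end{document}
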